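\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\sign}{{\rm sign}}
\newcommand{\diag}{{\rm diag}}

\begin{document}

\title{{\bf A Short Stability Proof for Discrete-Time Adaptive State
Tracking Control Using a Gradient Algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Tao's theorem on direct
adaptive control of an unknown plant $x(t+1)=Ax(t)+bu(t)$: a normalized
gradient algorithm keeps every closed-loop signal bounded and drives the
state tracking error to zero. The hypotheses are the original ones, namely a
stable reference model with a bounded input, plant-model matching, a known
sign and magnitude lower bound for the nominal feedforward gain, and
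adaptation gains in the prescribed ranges. The proof shows that the tracking
error is at most a square-summable factor times its own past maximum. Once
that factor is below one, the maximum stops growing, which gives boundedness
and tracking together. No swapping lemma, operator calculus or small gain
theorem is needed. The argument allows arbitrary initial conditions, and it
also covers the multi-input direct scheme with a diagonal nominal feedforward
gain matrix.
\end{abstract}

\noindent{\bf Keywords}: Direct adaptive control, discrete-time systems,
gradient algorithms, stability analysis, state tracking.

\section{Introduction}
In adaptive state tracking control, feedback gains are adjusted on line so
that the state of an uncertain plant approaches the state of a reference
model. In continuous time, and under a matching condition, a single quadratic
Lyapunov function and the Barbalat lemma settle the stability question
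\cite{na89}, \cite{t03}. For discrete-time plants, Tao \cite{t23} designed
normalized gradient adaptive laws driven by a vector estimation error. His
main result \cite[Theorem 3.1]{t23} is that the direct scheme achieves signal
boundedness and asymptotic state tracking.

The analysis in \cite{t23} has two parts. The first is a standard computation
for the parameter estimates. The second, which carries the difficulty, passes
from the normalized estimation error to the plant state by means of a swapping
lemma, a calculus of dominating operators and a small gain theorem. We know of
no other proof of this theorem; the later work \cite{zt24}, which develops a
least-squares scheme, refers to \cite{t23} for the analysis of the gradient
schemes.

\medskip
In this paper, we prove the same theorem, for the same controller and under
the same assumptions, with the second part replaced by one pointwise
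inequality for the tracking error $e(t)$:
\begin{equation}
\|e(t)\|\le\delta(t)\max\{1,\|e(0)\|,\ldots,\|e(t-1)\|\},\qquad
\sum_{t=0}^\infty\delta^2(t)<\infty .
\label{main}
\end{equation}
This inequality comes from writing the filters as convolution sums and
applying the triangle inequality, and the theorem follows from it at once.
The first part is also proved in full, so no result from adaptive control
theory is assumed. The use of running maxima is classical \cite{grc80},
\cite{na89}, \cite{nl80}. Our contribution is to show that, for this scheme,
the closed-loop analysis reduces to (\ref{main}).

\medskip
Section 2 states the problem and reviews the closest earlier arguments.
Section 3 describes the adaptive control scheme and contains the proof.
Section 4 carries the proof over to plants with several inputs.

\section{Adaptive State Tracking Control}
This section fixes the setting and notation, and identifies the earlier ideas
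on which we draw.

\subsection{Problem Formulation}
The plant and the reference model are
\begin{align}
x(t+1)&=Ax(t)+bu(t), & x(t)&\in R^n,\; u(t)\in R, \label{plant}\\
x_m(t+1)&=A_mx_m(t)+b_mr(t), & x_m(t)&\in R^n,\; r(t)\in R, \label{model}
\end{align}
for $t=0,1,2,\ldots$. The constant pair $(A,b)$ is unknown and $x(t)$ is
measured. The eigenvalues of $A_m$ have modulus less than one and $r(t)$ is
bounded, so $x_m(t)$ is bounded. The goal is to keep all signals bounded and
to make $e(t)=x(t)-x_m(t)$ tend to zero. The following are Assumptions (A1),
(A2) and (A4) of \cite{t23}.

\begin{description}
\item[] {\bf Assumption (A1)}: $A+bk_1^{*T}=A_m$ and $bk_2^*=b_m$ for some
$k_1^*\in R^n$ and some scalar $k_2^*\ne0$.
\item[] {\bf Assumption (A2)}: $\sign[k_2^*]$ is available to the designer.
\item[] {\bf Assumption (A3)}: A number $k_2^a$ with $0<k_2^a\le|k_2^*|$ is
available to the designer.
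\end{description}

{\bf Notation}. We write $\|\cdot\|$ for the Euclidean norm of a vector and
the Frobenius norm of a matrix. A sequence $f$ is in $L^2$ if
$\|f\|_{L^2}=(\sum_{t\ge0}\|f(t)\|^2)^{1/2}$ is finite. Such a sequence is
bounded and tends to zero.

\subsection{Existing Stability Analyses}
The estimation error used below is a vector form of Monopoli's augmented
error \cite{m74}. It differs from the tracking error by a multiple of an
auxiliary signal $\xi(t)$, which arises because filtering does not commute
with multiplication by a time-varying parameter vector.

For output feedback schemes of this type, stability is classically proved by
comparing growth rates of signals that are supposed to be unbounded
\cite{na89}, \cite{nl80}. In particular, it is known that $\xi(t)$ is small
relative to the running supremum of the regressor when the parameters vary
slowly (see the swapping lemma in \cite[Chapter 2]{na89}). Our bound on
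$\xi(t)$ is an explicit version of that fact. The last step of our proof is
an elementary form of the running maximum argument in the key technical lemma
of Goodwin, Ramadge and Caines \cite{grc80}, \cite[Lemma 6.2.1]{gs84}. The
lagged differences $\theta(t)-\theta(t-k)$ of the parameter estimates also
appear in their treatment of plants with delay.

Short state tracking proofs are given in \cite{bm26} and \cite{fa22} for
different adaptive laws, which use a known input matrix and a one-step
prediction error. Those laws contain neither the filters nor the signal
$\xi(t)$, so the results do not cover the scheme of \cite{t23}.

\section{Discrete-Time Direct Adaptive Control}
We first recall the scheme of \cite[Section 3.1]{t23} in matrix notation, and
then prove its stability and tracking properties.

\subsection{Adaptive Control Scheme}
{\bf Control law}. Let $\theta(t)\in R^{n+1}$ and $\rho(t)\in R$ be estimates
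of $\theta^*=[k_1^{*T},k_2^*]^T$ and $\rho^*=1/k_2^*$, with errors
$\tilde\theta=\theta-\theta^*$ and $\tilde\rho=\rho-\rho^*$. The input is
\begin{equation}
u(t)=\omega^T(t)\theta(t),\qquad \omega(t)=[x^T(t),r(t)]^T.
\label{control}
\end{equation}

{\bf Filtered signals}. The filter $W_m(z)=(zI-A_m)^{-1}b_m$ has the impulse
response $h(k)=A_m^{k-1}b_m$, $k\ge1$. This decays exponentially, so
\[
H=\sum_{k=1}^\infty k\,\|h(k)\|<\infty .
\]
With the filters starting from rest (Remark \ref{ic} removes this
convention), the scheme generates
\begin{align}
Z(t)&=W_m(z)[\omega^T](t)=\sum_{k=1}^{t}h(k)\,\omega^T(t-k),
\label{Z}\\
\xi(t)&=Z(t)\theta(t)-W_m(z)[u](t)
=\sum_{k=1}^{t}h(k)\,\omega^T(t-k)\big(\theta(t)-\theta(t-k)\big),
\label{xi}
\end{align}
and from them the estimation error and the normalizing signal
\begin{equation}
\epsilon(t)=e(t)+\rho(t)\xi(t),\qquad
m(t)=\sqrt{1+\|Z(t)\|^2+\|\xi(t)\|^2}.
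\label{eps}
\end{equation}
The rows of $Z(t)\in R^{n\times(n+1)}$ are the vectors $\zeta_i^T(t)$ of
\cite{t23}.

\medskip
{\bf Adaptive laws}. With $0<\Gamma=\Gamma^T<2k_2^aI_{n+1}$ and
$0<\gamma<2$, the estimates are updated by
\begin{equation}
\theta(t+1)=\theta(t)-\frac{\sign[\rho^*]\,\Gamma Z^T(t)\epsilon(t)}{m^2(t)},
\qquad
\rho(t+1)=\rho(t)-\frac{\gamma\,\xi^T(t)\epsilon(t)}{m^2(t)}.
\label{laws}
\end{equation}
Since $m(t)\ge1$, these recursions define all signals for every $t\ge0$.

\medskip
{\bf Error model}. By Assumption (A1),
$e(t+1)=A_me(t)+\rho^*b_m(u(t)-\omega^T(t)\theta^*)$. Solving this recursion
gives $e=\rho^*(W_m(z)[u]-Z\theta^*)+d$, where $d(t)=A_m^te(0)\in L^2$.
Substituting $W_m(z)[u]=Z\theta-\xi$ and adding $\rho\xi$, we get
\begin{equation}
\epsilon(t)=\rho^*Z(t)\tilde\theta(t)+\tilde\rho(t)\xi(t)+d(t).
\label{errmodel}
\end{equation}

\subsection{Stability Analysis}
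We begin with the usual gradient computation. It is the one in \cite{t23},
except that we keep the initial condition term $d$. Put
\[
V=|\rho^*|\,\tilde\theta^T\Gamma^{-1}\tilde\theta+\gamma^{-1}\tilde\rho^2,
\qquad
\beta=2-\max\{|\rho^*|\lambda_{\max}(\Gamma),\gamma\}.
\]
Assumption (A3) and the gain ranges give $\beta>0$. By (\ref{laws}) and
(\ref{errmodel}), with all signals on the right taken at time $t$,
\begin{align}
V(t+1)-V(t)
&=-\frac{2\epsilon^T(\epsilon-d)}{m^2}
+\frac{|\rho^*|\,\epsilon^TZ\Gamma Z^T\epsilon+\gamma(\xi^T\epsilon)^2}{m^4}
\nonumber\\
&\le\frac{-\beta\|\epsilon\|^2+2\epsilon^Td}{m^2}
\;\le\;-\frac{\beta}{2}\,\frac{\|\epsilon\|^2}{m^2}+\frac{2}{\beta}\|d\|^2 .
\label{dV}
\end{align}
The first inequality uses $\|Z\|^2+\|\xi\|^2\le m^2$. The second uses
$2\epsilon^Td\le\frac\beta2\|\epsilon\|^2+\frac2\beta\|d\|^2$ and $m\ge1$.
Since $V\ge0$ and $d\in L^2$, summing (\ref{dV}) shows that $V$ is bounded
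and $\epsilon/m\in L^2$. By (\ref{laws}), the increment
$\Delta\theta(t)=\theta(t+1)-\theta(t)$ satisfies
$\|\Delta\theta\|\le\lambda_{\max}(\Gamma)\|\epsilon\|/m$. We have proved:

\begin{lem}
\label{lem}
Under the adaptive laws (\ref{laws}), $\theta$ and $\rho$ are bounded, and
$\epsilon/m$ and $\Delta\theta$ are in $L^2$.
\end{lem}

The closed-loop result is the following.

\begin{thm}[Tao \cite{t23}]
\label{thm}
Let the plant (\ref{plant}) and the stable reference model (\ref{model}),
with $r$ bounded, satisfy Assumptions (A1)--(A3). Apply the controller
(\ref{control})--(\ref{laws}) with $0<\Gamma=\Gamma^T<2k_2^aI_{n+1}$ and
$0<\gamma<2$. Then, for any $x(0)$, $x_m(0)$, $\theta(0)$ and $\rho(0)$, every
closed-loop signal is bounded, $x-x_m\in L^2$, and
$\lim_{t\to\infty}(x(t)-x_m(t))=0$.
\end{thm}

\noindent{\bf Proof}: Define
\[
\mu(t)=\max\{1,\|e(0)\|,\ldots,\|e(t-1)\|\},\qquad
\eta(t)=\sum_{k=1}^t\|h(k)\|\,\|\theta(t)-\theta(t-k)\|,
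\]
with $\mu(0)=1$. The sequence $\theta(t)-\theta(t-k)$, $t\ge k$, is a sum of
$k$ shifts of $\Delta\theta$. The triangle inequality in $L^2$ and Lemma
\ref{lem} therefore give
$\|\eta\|_{L^2}\le H\|\Delta\theta\|_{L^2}<\infty$.

Let $c=1+\sup_t(\|x_m(t)\|+|r(t)|)$. Since $x=x_m+e$, we have
$\|\omega(s)\|\le c\mu(t)$ for all $s<t$. Inserting this in the sums
(\ref{Z}) and (\ref{xi}), and using $m\le1+\|Z\|+\|\xi\|$, we obtain, at each
time $t$,
\begin{equation}
\|Z\|\le cH\mu,\qquad \|\xi\|\le c\eta\mu,\qquad m\le c(1+H+\eta)\mu .
\label{bounds}
\end{equation}
As $e=(\epsilon/m)\,m-\rho\xi$, it follows that
\begin{equation}
\|e(t)\|\le\delta(t)\mu(t),\qquad
\delta=c(1+H+\eta)\frac{\|\epsilon\|}{m}+c|\rho|\eta .
\label{key}
\end{equation}
Each term of $\delta$ is a bounded sequence times an $L^2$ sequence, so
$\delta\in L^2$.

Choose $t_0$ such that $\delta(t)\le1$ for $t\ge t_0$. For these $t$,
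(\ref{key}) gives $\mu(t+1)=\max\{\mu(t),\|e(t)\|\}=\mu(t)$. Hence
$\mu(t)\le\mu(t_0)$ for all $t$, and $\|e(t)\|\le\mu(t_0)\delta(t)$. Thus
$e\in L^2$ and $e(t)\to0$. Finally, $x=x_m+e$ is bounded, and so are $u$, $Z$,
$\xi$, $m$ and $\epsilon$, by (\ref{control}), (\ref{bounds}) and (\ref{eps}).
\hspace*{\fill}$\nabla$

\begin{rem}
\label{ic}
\rm
Theorem \ref{thm} also holds when the filters are implemented by any stable
realizations with arbitrary initial states. Then $Z$ and $W_m(z)[u]$ acquire
exponentially decaying free responses $Z_0$ and $v_0$, and the sum in
(\ref{xi}) acquires the term $\xi_0=Z_0\theta-v_0$. Equation
(\ref{errmodel}) holds with
\[
d(t)=A_m^te(0)+\rho^*\big(Z_0(t)\theta^*-v_0(t)\big)\in L^2,
\]
so Lemma \ref{lem} is unaffected, and it gives $\xi_0\in L^2$. Because
$c\mu\ge1$, the bounds (\ref{bounds}) and (\ref{key}) hold with
$H+\sup_t\|Z_0(t)\|$ in place of $H$ and $\eta+\|\xi_0\|$ in place of $\eta$.
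The proof then ends as before. The filter states are bounded because their
inputs are. \hspace*{\fill}$\Box$
\end{rem}

\begin{rem}
\rm
The proof in \cite{t23} factors each $\xi_i$ into two filters by the swapping
lemma, bounds the filtered signals by dominating operators acting on
$\|x\|$, and merges these operators into a feedback inequality
\cite[(3.29)--(3.47)]{t23}. It then invokes a small gain theorem for
boundedness, and returns to the swapping identity for tracking. Here the sum
(\ref{xi}), which is just the definition of $\xi$, already displays the small
factors $\theta(t)-\theta(t-k)$. Moreover, the regressor consists of $e$ plus
a bounded signal. So the one scalar $\mu(t)$ bounds all filtered signals,
and no feedback inequality between operators has to be solved.
\hspace*{\fill}$\Box$
\end{rem}

\section{Extension to Multi-Input Multi-Output Systems}
A direct scheme for $M$ inputs is given in \cite[Section 4.2.2]{t23}, together
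with the properties of its adaptive laws. The proof above also supplies its
closed-loop analysis. The plant and the reference model are now
\begin{equation}
x(t+1)=Ax(t)+Bu(t),\qquad x_m(t+1)=A_mx_m(t)+B_mr(t),
\label{mimo}
\end{equation}
where $u(t),r(t)\in R^M$, $A_m$ is stable and $r$ is bounded.

\begin{description}
\item[] {\bf Assumption (AM)}: $A+BK_1^{*T}=A_m$ and $BK_2^*=B_m$ for some
$K_1^*\in R^{n\times M}$ and $K_2^*=\diag\{k_{21}^*,\ldots,k_{2M}^*\}$. The
sign of each $k_{2j}^*$ and a bound $0<k_{2j}^a\le|k_{2j}^*|$ are available.
\end{description}

{\bf Control law and adaptive laws}. For $j=1,\ldots,M$, let
$\theta_j^{*T}$ be the $j$th row of $[K_1^{*T},K_2^*]$, let
$\rho_j^*=1/k_{2j}^*$, and let $b_{mj}$ be the $j$th column of $B_m$. Apply
$u_j=\omega^T\theta_j$, where $\omega=[x^T,r^T]^T$. Define $Z_j$ and $\xi_j$
by (\ref{Z}) and (\ref{xi}) with $b_{mj}$, $\theta_j$, $u_j$ in place of
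$b_m$, $\theta$, $u$, and set
\begin{equation}
\epsilon=e+\sum_j\rho_j\xi_j,\qquad
m^2=1+\sum_j\big(\|Z_j\|^2+\|\xi_j\|^2\big).
\label{epsm}
\end{equation}
With $0<\Gamma_j=\Gamma_j^T<2k_{2j}^aI_{n+M}$ and $0<\gamma_j<2$, the updates
are
\begin{equation}
\theta_j(t+1)=\theta_j(t)
-\frac{\sign[\rho_j^*]\,\Gamma_jZ_j^T(t)\epsilon(t)}{m^2(t)},\qquad
\rho_j(t+1)=\rho_j(t)-\frac{\gamma_j\,\xi_j^T(t)\epsilon(t)}{m^2(t)}.
\label{lawsm}
\end{equation}

\begin{thm}
For the systems (\ref{mimo}) under Assumption (AM), the controller
$u_j=\omega^T\theta_j$ with the adaptive laws (\ref{epsm})--(\ref{lawsm}) and
the above gain ranges keeps every closed-loop signal bounded and gives
$x-x_m\in L^2$, for any initial plant state, model state and estimates. In
particular, $x(t)-x_m(t)\to0$.
\end{thm}

\noindent{\bf Proof}: Assumption (AM) gives
$e(t+1)=A_me(t)+\sum_j\rho_j^*b_{mj}(u_j(t)-\omega^T(t)\theta_j^*)$. As in
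(\ref{errmodel}), it follows that
$\epsilon=\sum_j(\rho_j^*Z_j\tilde\theta_j+\tilde\rho_j\xi_j)+d$ with
$d(t)=A_m^te(0)$. Let $V_j$, $\beta_j$, $H_j$ and $\eta_j$ be the quantities
of Section 3 for the $j$th input, and take $V=\sum_jV_j$ and
$\beta=\min_j\beta_j$. In the increment of $V$, the linear terms add up to
$-2\epsilon^T(\epsilon-d)/m^2$. By (\ref{epsm}), the quadratic terms add up to
at most $(2-\beta)\|\epsilon\|^2/m^2$. So the inequalities in (\ref{dV})
hold. Hence all $\theta_j$ and $\rho_j$ are bounded, and $\epsilon/m$,
$\Delta\theta_j$ and $\eta_j$ are in $L^2$.

With $c=1+\sup_t(\|x_m(t)\|+\|r(t)\|)$, we again have
$\|Z_j\|\le cH_j\mu$ and $\|\xi_j\|\le c\eta_j\mu$. Therefore
$\|e\|\le\delta\mu$, where
\[
\delta=c\Big(1+\sum_j(H_j+\eta_j)\Big)\frac{\|\epsilon\|}{m}
+c\sum_j|\rho_j|\eta_j\in L^2 .
\]
The last paragraph of the proof of Theorem \ref{thm} completes the argument.
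\hspace*{\fill}$\nabla$

\section{Concluding Remarks}
We have proved the discrete-time direct adaptive state tracking theorem of
\cite{t23}, under its original hypotheses, from one gradient computation and
the pointwise inequality (\ref{key}). The proof also gives a square-summable
tracking error, allows arbitrary initial conditions, and extends to several
inputs when $K_2^*$ is diagonal. The indirect and continuous-time schemes of
\cite{t23}, which lie outside that theorem, have not been treated here.

\begin{thebibliography}{99}
\bibitem{bm26} M. Boveiri and P. Mohajerin Esfahani, ``Discrete-time adaptive
control in high dimensions: Near dimension-free performance via mirror
descent,'' arXiv:2608.02256, 2026.

\bibitem{fa22} P. A. Fisher and A. M. Annaswamy, ``Discrete-time adaptive
control of a class of nonlinear systems using high-order tuners,''
arXiv:2204.12634, 2022.

\bibitem{grc80} G. C. Goodwin, P. J. Ramadge and P. E. Caines,
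``Discrete-time multivariable adaptive control,'' {\it IEEE Transactions on
Automatic Control}, vol. 25, no. 3, pp. 449--456, 1980.

\bibitem{gs84} G. C. Goodwin and K. S. Sin, {\it Adaptive Filtering
Prediction and Control}, Prentice-Hall, 1984.

\bibitem{m74} R. V. Monopoli, ``Model reference adaptive control with an
augmented error signal,'' {\it IEEE Transactions on Automatic Control},
vol. 19, no. 5, pp. 474--484, 1974.

\bibitem{na89} K. S. Narendra and A. M. Annaswamy, {\it Stable Adaptive
Systems}, Prentice-Hall, 1989.

\bibitem{nl80} K. S. Narendra and Y.-H. Lin, ``Stable discrete adaptive
control,'' {\it IEEE Transactions on Automatic Control}, vol. 25, no. 3,
pp. 456--461, 1980.

\bibitem{t03} G. Tao, {\it Adaptive Control Design and Analysis}, Wiley, 2003.

\bibitem{t23} G. Tao, ``Discrete-time adaptive state tracking control schemes
using gradient algorithms,'' arXiv:2308.02484, 2023.

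\bibitem{zt24} Q. Zhao and G. Tao, ``A discrete-time least-squares adaptive
state tracking control scheme with a mobile-robot system study,''
arXiv:2403.17235, 2024.
\end{thebibliography}

\end{document}
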